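# Robust Paths: The Worst-Case Value of a Proximal Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust path of a linear optimization problem collects its robust solutions over all radii of an uncertainty set. Hao and Zhang (2025) approximate it by one pass of the Bregman proximal point method on the nominal problem. We determine how far restarting can improve this approach over compact convex feasible regions. We allow $K$ passes of unlimited length, with starting points and step sizes chosen in full knowledge of the instance. The error is a normalized Bregman divergence in solution space.

Under ellipsoidal uncertainty, $K$ single points can always achieve error $1/(4K)$. We construct a long-only portfolio problem with $2K+3$ assets on which $K$ whole passes have error at least $1/(4(K+\ln K+4))$. In the worst case, a pass is therefore asymptotically worth no more than its starting point, even on a simplex. Four-dimensional polytopes already force error of order $1/K$, for every uncertainty set whose distance-generating function is smooth and strongly convex near one nonzero point. This covers all $\ell_p$ balls with $1<p<\infty$. For ellipsoids, four is the threshold: in dimension three the worst-case error is $\Theta(K^{-2})$ for passes and $\Theta(K^{-4/3})$ for points.

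The hard instances depend on $K$ and use an exponentially wide range of penalty weights. If that range has ratio $e^\Lambda$ with $\Lambda\ge1$, the worst-case error for ellipsoids in dimension at least four is $\Theta(\min\{1/K,\Lambda/K^2\})$, for passes and points alike.

## 1. Introduction

Let $\mathcal X\subset\mathbb R^n$ be nonempty, compact and convex. A cost vector with nominal value $a_0$ is perturbed within a set of shape $\mathcal V$ and radius $r$, which gives the robust counterpart

$$
(\mathrm{RC})\qquad \min_{x\in\mathcal X}\ \max_{\xi\in r\mathcal V}\ \langle a_0+\xi,x\rangle\;=\;\min_{x\in\mathcal X}\ \langle a_0,x\rangle+r\|x\|_{\mathcal V^\circ}.
$$

The right radius is rarely known in advance, so one wants the solutions for all radii. Following Hao and Zhang (2025), put $\varphi=g\circ\|\cdot\|_{\mathcal V^\circ}$, where $g$ and $\mathcal V$ satisfy Assumption 1 below.

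**Definition 1 (Robust Path).** For $0<\omega<\infty$ let
$$x(\omega)=\arg\min_{x\in\mathcal X}\ \langle a_0,x\rangle+\omega\varphi(x).$$
The *robust path* $\mathcal P$ consists of these points and their limits $x_{\mathrm R}=x(\infty)$ and $x_{\mathrm E}=x(0)$.

The point $x(\omega)$ solves (RC) for $r=\omega g'(\|x(\omega)\|_{\mathcal V^\circ})$. The point $x_{\mathrm R}$ minimizes $\varphi$ over $\mathcal X$, and $x_{\mathrm E}$ minimizes $\varphi$ over the nominal optima.

**Definition 2 (Pass).** A *pass* with generator $\psi$ is a finite or infinite sequence with $x_0\in\mathcal X$ and
$$x_{k+1}=\arg\min_{x\in\mathcal X}\ \langle a_0,x\rangle+\lambda_kD_\psi(x,x_k),\qquad\lambda_k>0,$$
where $D_\psi$ is the Bregman divergence. Unless stated otherwise, $\psi=\varphi$.

Hao and Zhang run one pass from $x_{\mathrm R}$. They bound its Bregman divergence from $\mathcal P$, give conditions under which it is exact, and mention restarting in connection with their experiments. Their work leaves open how much accuracy restarts can buy. For $Q\subset\mathcal X$ and $x_{\mathrm E}\neq0$, define

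$$
\operatorname{err}(Q)=\frac1{\varphi(x_{\mathrm E})}\ \sup_{x\in\mathcal P}\ \inf_{q\in Q}D_\varphi(x,q).
$$

We ask two questions. How small can the error be when $Q$ is the set of all iterates of $K$ passes? Is this better than what $K$ single points achieve?

**Contribution.**

1. For ellipsoids, we find the optimal worst-case error of $K$ passes, including its leading constant. It is $(1-o(1))/(4K)$, the same as for $K$ points. The lower bound is attained on a simplex (Theorem 2).
2. For every shape such that $\varphi$ is smooth and strongly convex near one nonzero point, four-dimensional polytopes force error $\Omega(1/K)$. This remains true when each pass uses its own generator, of bounded condition number near that point (Theorem 3).
3. For ellipsoids, we find the worst-case order in every dimension $d\ge2$. Passes beat points by more than a constant factor only when $d=3$ (Theorem 4).
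4. For ellipsoids and $d\ge4$, we find the worst-case order when the penalty weight is restricted to a given range (Theorem 5).

### 1.1. Related Works

Comparisons between optimization paths and regularization paths have concerned a single trajectory. Suggala et al. (2018) bound the distance between the two under strong convexity, and show that their limits can otherwise differ. Wu et al. (2025) prove constant-factor bounds for gradient descent on smooth convex functions. Paik et al. (2025) compare penalized objective values, also for mirror descent. We know of no earlier lower bound for an optimally chosen family of trajectories.

Regularization paths can have exponentially many pieces (Gärtner et al. 2012). Their approximation in objective value by finitely many points is studied by Giesen et al. (2012) and Ndiaye et al. (2019). In solution space, a Tikhonov path can have infinite length (Torralba 1996, Bolte and Pauwels 2022), whereas bounded steepest descent curves have finite length (Manselli and Pucci 1991). This contrast gives no rate. It also does not separate dimension three from dimension four, since the counterexamples are functions on the plane, whose epigraphs are three-dimensional.

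Hao and Zhang offer the simplex under ellipsoidal uncertainty as a case where one pass is exact. The monotonicity behind this holds for the Euclidean ball (González-Sanz et al. 2025, Corollary 4.1). Theorem 2 shows that the example is not valid for general ellipsoids. Their exactness theorem assumes monotonicity and is unaffected.

Our constructions borrow three ideas: prescribing a convex function through rapidly decreasing levels (Torralba 1996, Bolte and Pauwels 2022), the Wiener spiral (Kolmogorov 1940), and thinning a space-filling curve (Hilbert 1891) in the spirit of Osgood (1903).

### 1.2. Structure of Paper

Section 2 collects the tools. Section 3 builds polytopes whose robust paths visit prescribed points while all passes are confined to a cone of directions. Section 4 proves the error bounds, which Table 1 summarizes. Three proofs are deferred to the appendices.

| Dimension of $\mathcal X$ | $K$ points | $K$ passes | Theorem |
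|---|---|---|---|
| $2$ | $\Theta(K^{-2})$ | $\Theta(K^{-2})$ | 4 |
| $3$ | $\Theta(K^{-4/3})$ | $\Theta(K^{-2})$ | 4 |
| any $d\ge4$ | $\Theta(K^{-1})$ | $\Theta(K^{-1})$ | 3 |
| unrestricted | $(1-o(1))/(4K)$ | $(1-o(1))/(4K)$ | 2 |

*Table 1. Optimal worst-case error under ellipsoidal uncertainty.*

## 2. Preliminary

### 2.1. Notations

We write $|\cdot|$ for the Euclidean norm and $\Pi_{\mathcal X}$ for Euclidean projection. A *generator* is a differentiable, strictly convex function $\psi:\mathbb R^n\to\mathbb R$, and
$$D_\psi(u,x)=\psi(u)-\psi(x)-\langle\nabla\psi(x),u-x\rangle.$$
A generator has *condition number at most $\chi$ on $U$* if there are $\mu,L>0$ with $L/\mu\le\chi$ such that, for all $x,x'\in U$,
$$\langle\nabla\psi(x')-\nabla\psi(x),x'-x\rangle\ge\mu|x'-x|^2,\qquad|\nabla\psi(x')-\nabla\psi(x)|\le L|x'-x|.$$

### 2.2. Uncertainty Sets

**Assumption 1.** The set $\mathcal V$ is compact, smooth and strictly convex, with $0$ in its interior. The function $g:\mathbb R\to\mathbb R$ is differentiable and strictly convex, with $g(0)=g'(0)=0$.

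This assumption holds throughout. It makes $\varphi$ a generator with minimum $\varphi(0)=0$ (Hao and Zhang 2025, Claim 1). By compactness and uniqueness of minimizers, $x(\omega)$ is continuous on $[0,\infty]$.

The *ellipsoidal case* is $\mathcal V=\{\xi:\xi^\top\Sigma^{-1}\xi\le1\}$ with $\Sigma\succ0$ and $\varphi(x)=\frac12x^\top\Sigma x$. A linear change of variables gives $\varphi=\frac12|\cdot|^2$. Then
$$x(\omega)=\Pi_{\mathcal X}(-a_0/\omega),\qquad x_{k+1}=\Pi_{\mathcal X}(x_k-a_0/\lambda_k),$$
and $\operatorname{err}(Q)=\sup_{x\in\mathcal P}\operatorname{dist}(x,Q)^2/|x_{\mathrm E}|^2$.

### 2.3. Two Standard Inequalities

The Euclidean form of the first inequality goes back at least to Halpern (1967).

**Lemma 1.** *If $x=x(\omega)$ and $x'=x(\omega')$ with $\omega>\omega'$, then $D_\varphi(x',x)\le\varphi(x')-\varphi(x)$.*

*Proof.* By continuity we may take $0<\omega'<\omega<\infty$. Comparing the two minimization problems gives $\langle a_0,x'\rangle\le\langle a_0,x\rangle$. Optimality of $x$ then gives $\omega\langle\nabla\varphi(x),x'-x\rangle\ge\langle a_0,x-x'\rangle\ge0$, which is the claim. ∎

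The second is a form of Fejér monotonicity (Chen and Teboulle 1993).

**Lemma 2.** *Let $u$ minimize $\langle a_0,\cdot\rangle$ over $\mathcal X$. If $x'$ comes no earlier than $x$ in a pass with generator $\psi$, then $\langle\nabla\psi(x')-\nabla\psi(x),u-x\rangle\ge0$.*

*Proof.* Expanding the definitions gives

$$
\begin{aligned}
D_\psi(u,x)-D_\psi(u,x')&=\langle\nabla\psi(x')-\nabla\psi(x),u-x'\rangle+D_\psi(x',x)\\
&=\langle\nabla\psi(x')-\nabla\psi(x),u-x\rangle-D_\psi(x,x').
\end{aligned}
$$

For $x=x_k$ and $x'=x_{k+1}$, optimality of $x_{k+1}$ bounds the first inner product below by $\lambda_k^{-1}\langle a_0,x_{k+1}-u\rangle\ge0$. Thus $D_\psi(u,\cdot)$ is nonincreasing along the pass. The second line now gives the claim. ∎

### 2.4. A Thinned Hilbert Curve

**Lemma 3.** *Let $N\ge4$ be a power of $4$, and put $t_j=j/N$. There are a set $J\subset\{0,\dots,N-1\}$ with $|J|\ge3N/4$ and points $Y_j\in[0,1]^2$ such that, for distinct $i,j\in J$,*
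$$\max\Big\{N^{-1/2},\ \frac{|t_i-t_j|}{64}\Big\}\le\|Y_i-Y_j\|_\infty\le4|t_i-t_j|^{1/2}.$$

The proof is in Appendix A.

## 3. Geometric View of Robust Paths and Passes

### 3.1. What Single Points Achieve

Lemma 1 supplies an elementary benchmark.

**Proposition 1.** *On every instance, some $K$ points of $\mathcal P$ have error at most $1/K$. In the ellipsoidal case, some $K$ points of $\mathcal X$ have error at most $1/(4K)$.*

*Proof.* By Lemma 1, $\varphi$ increases along $\mathcal P$. Cut $\mathcal P$ into $K$ arcs, on each of which $\varphi$ grows by at most $h=\varphi(x_{\mathrm E})/K$. By Lemma 1 again, the initial points of the arcs prove the first claim.

In the ellipsoidal case, take the smallest ball containing an arc, with radius $R$. Its center is a convex combination $\sum_i\alpha_iy_i$ of points of the arc that lie on its boundary, so the center belongs to $\mathcal X$. Moreover,
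$$R^2=\tfrac12\sum_{i,j}\alpha_i\alpha_j|y_i-y_j|^2\le\sum_{i,j}\alpha_i\alpha_j|\varphi(y_i)-\varphi(y_j)|\le h/2.$$
The last step holds because two independent copies of a random variable with range $h$ differ by at most $h/2$ in expectation. The divergence to the center is therefore at most $h/4$. ∎

Every point of $\mathcal X$ starts a pass, so the same bounds hold for $K$ passes.

### 3.2. The Geometric View

The next theorem is the common source of our constructions.

**Theorem 1.** *Let $H$ be a proper subspace of $\mathbb R^n$, and let $J$ be a finite set of nonnegative integers with largest element $\ell$. Take points $p_j\in H$ for $j\in J$ and a finite set $W\subset H$. Suppose that, for some $m,M>0$,*

$$
\langle\nabla\varphi(p_i),p_j-p_i\rangle\ge m,\qquad\langle\nabla\varphi(p_j),p_j-p_i\rangle\le M(j-i)\qquad(i<j),\tag{1}
$$

$$
\langle\nabla\varphi(p_j),w\rangle\ge0\qquad(j\in J,\ w\in W).\tag{2}
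$$

*Put $\omega_j=(m/(m+M))^j$ and $k=|J|+|W|+1$. For every $\delta>0$ and every bounded set $U$, there are a vector $a_0$ and a polytope $\mathcal X$, lying within distance $\delta$ of $H$, with the following properties.*

- *(a) We have $|x(\omega_j)-p_j|\le\delta$ for all $j\in J$, and $|x_{\mathrm E}-p_\ell|\le\delta$.*
- *(b) In a pass with any generator $\psi$, if $x\in U$ is an iterate and $x'$ comes no earlier, then*
$$\langle\nabla\psi(x')-\nabla\psi(x),w\rangle\ge-\delta\,|\nabla\psi(x')-\nabla\psi(x)|\qquad(w\in W).$$
- *(c) The polytope contains $0$, has at most $k$ vertices, and has dimension at most $\dim H+1$.*

*If $\varphi=\frac12|\cdot|^2$ and $H$ has codimension greater than $k$, then (c) can be replaced by:*

- *(c′) The polytope is the convex hull of $k$ linearly independent points, and $x_{\mathrm R}$ lies in its relative interior.*

*Remark.* Condition (1) lets the robust path move sideways by about $\sqrt h$ while $\varphi$ grows by $h$. Property (b) forces passes to move in nearly the directions of the gradients $\nabla\varphi(p_j)$. When these gradients are almost parallel, a pass moves by only $O(h)$. Our lower bounds exploit the gap between $\sqrt h$ and $h$.

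### 3.3. Proof of Theorem 1

Choose $R\ge(1+\sup_{x\in U}|p_\ell-x|)/\delta$. Let $S$ be the list of the $k$ points $0$, $p_j$ for $j\in J$, and $p_\ell+Rw$ for $w\in W$. Assign them the nominal costs
$$\zeta(p_j)=m\omega_j\quad(j<\ell),\qquad\zeta(p_\ell)=\zeta(p_\ell+Rw)=0,\qquad\zeta(0)=m+\max_j\langle\nabla\varphi(p_j),p_j\rangle.$$

**Claim 1.** *For all $j\in J$ and $v\in S$,*
$$\zeta(v)-\zeta(p_j)+\omega_j\langle\nabla\varphi(p_j),v-p_j\rangle\ge0.$$

*Proof.* For $v=p_i$ with $i>j$, the left side is at least $0-m\omega_j+\omega_jm=0$. For $v=p_i$ with $i<j$, it is at least
$$\omega_j\big[m(1+M/m)^{j-i}-m-M(j-i)\big],$$
which is nonnegative by Bernoulli's inequality. The case $v=p_\ell+Rw$ follows from the case $v=p_\ell$ and (2). The case $v=0$ follows from $\omega_j\le1$. ∎

We next perturb the points so that $\zeta$ becomes a linear cost. For $\tau>0$ we define points $v^\tau$, tending to $v$ as $\tau\to0$, and a vector $a_0$ such that $\langle a_0,v^\tau\rangle-\zeta(v)$ does not depend on $v$. We then set $\mathcal X=\operatorname{conv}\{v^\tau:v\in S\}$.

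For (c), take a unit vector $e\perp H$ and put
$$v^\tau=v+\tau(\zeta(v)-\zeta(0))e,\qquad a_0=e/\tau.$$

For (c′), take orthonormal vectors $f_*$ and $f_v$, $v\in S$, in $H^\perp$. Choose $c_\tau\to0$ in the relative interior of $\operatorname{conv}\{v+\tau f_v\}$, which is possible because $0\in S$. Put
$$v^\tau=v+\tau f_v-c_\tau+\tau f_*,\qquad a_0=\tau^{-1}\sum_v\zeta(v)f_v.$$
These points are affinely independent and lie in the hyperplane $\langle f_*,x\rangle=\tau$, so they are linearly independent. The point of this hyperplane nearest to $0$ is $\tau f_*$, and it lies in the relative interior of $\mathcal X$. This proves (c′).

To prove (a), note that $x(\omega_j)=\sum_v\alpha_vv^\tau$ for a probability vector $\alpha$ that minimizes
$$F_\tau(\alpha)=\sum_v\alpha_v\zeta(v)+\omega_j\varphi\Big(\sum_v\alpha_vv^\tau\Big).$$
As $\tau\to0$, $F_\tau$ converges uniformly to $F_0$. Averaging Claim 1 with weights $\alpha$ gives
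$$F_0(\alpha)\ge\zeta(p_j)+\omega_j\varphi(p_j)+\omega_jD_\varphi\Big(\sum_v\alpha_vv,\ p_j\Big).$$
Hence every minimizer of $F_0$ has $\sum_v\alpha_vv=p_j$, and so $x(\omega_j)\to p_j$.

The nominal optima form the convex hull of the points $v^\tau$ with $\zeta(v)=0$. By (2), $p_\ell$ is the unique minimizer of $\varphi$ over the limit of this set. Thus $x_{\mathrm E}\to p_\ell$, and (a) holds for small $\tau$.

For (b), apply Lemma 2 to the nominal optimum $u=(p_\ell+Rw)^\tau$. For small $\tau$ we have $|u-x-Rw|\le1+|p_\ell-x|\le\delta R$. Dividing the inequality of Lemma 2 by $R$ gives (b). ∎

## 4. Recovering the Robust Path by Several Passes

### 4.1. The Sharp Constant on a Simplex

**Theorem 2.** *For every $K\ge1$ there is an ellipsoidal instance on the simplex*
$$\mathcal X=\{x\in\mathbb R^{2K+3}:x\ge0,\ \langle\mathbf 1,x\rangle=1\}$$
*such that $x_{\mathrm R}$ has positive coordinates and the iterates of any $K$ passes have error at least*
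$$\frac1{4(K+\ln K+4)}.$$

*Proof.* Let $s_0=2$ and
$$s_{j+1}=\frac{s_j^2}{s_j-1}=s_j+1+\frac1{s_j-1}.$$
Then $s_j\ge j+2$, so $s_K\le K+2+\sum_{j=1}^K1/j\le K+\ln K+3$.

For $0\le j\le K$, let $q_j$ be the indicator function of $[0,s_j]$ in $L^2(\mathbb R)$. These vectors are linearly independent, and $\langle q_i,q_j\rangle=\min\{s_i,s_j\}$. Identify their span with a subspace $H$ of a Euclidean space of large dimension, and let $W\subset H$ be the dual basis.

For each ordered pair $i\ne j$, we exhibit a unit vector $w_{ij}\in H$ with

$$
\langle q_l,w_{ij}\rangle\ge0\ \text{ for all }l,\qquad\langle q_j-q_i,w_{ij}\rangle\le-1.\tag{3}
$$

If $i>j$, normalize $q_i-q_j$. The second inner product is then $-\sqrt{s_i-s_j}\le-1$.

If $i<j$, normalize $w=(s_j/s_i)q_i-q_j$. We have $\langle q_l,w\rangle\ge0$ because $\min\{s_l,s\}/s$ is nonincreasing in $s$. Also $\langle q_j-q_i,w\rangle=-(s_j-s_i)$ and $|w|^2=(s_j-s_i)s_j/s_i$. The second inner product in (3) is therefore
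$$-\sqrt{s_i(1-s_i/s_j)}\le-\sqrt{s_i(1-s_i/s_{i+1})}=-1.$$

By the first part of (3), each $w_{ij}$ is a nonnegative combination of the vectors in $W$.

Put $p_j=(1+\delta j)q_j$. For $i<j$ we have $\langle p_i,p_j-p_i\rangle=(1+\delta i)\delta(j-i)s_i>0$. Thus (1) holds for suitable $m,M$, and (2) holds too. Apply Theorem 1 in the form (c′), with $U$ the union of the unit balls about the $q_j$. As $\delta\to0$, we have $x(\omega_j)\to q_j$ and $|x_{\mathrm E}|^2\to s_K$.

Fix $\varepsilon<1/2$. Suppose a pass has an iterate $x$ within $\varepsilon$ of $x(\omega_i)$, and an iterate $x'$, no earlier than $x$, within $\varepsilon$ of $x(\omega_j)$, where $j\ne i$. Property (b) and (3) give
$$-o(1)\le\langle x'-x,w_{ij}\rangle\le-1+2\varepsilon+o(1),$$
which is impossible for small $\delta$.

Each pass therefore comes within $\varepsilon$ of at most one of the $K+1$ points $x(\omega_j)$. So $K$ passes miss one of them, and their error is at least $\varepsilon^2/|x_{\mathrm E}|^2$. Taking $\varepsilon$ close to $1/2$ and $\delta$ small gives the stated bound.

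Finally, let the columns of $B$ be the $2K+3$ vertices of the polytope. The map $x\mapsto Bx$ identifies our instance with the instance on the standard simplex that has $\Sigma=B^\top B\succ0$ and nominal cost $B^\top a_0$. ∎

*Remark.* Theorem 2 and Proposition 1 give the last row of Table 1. On this instance, $\lceil K+\ln K+4\rceil$ points do at least as well as any $K$ passes. For $K=1$ there are five assets, and every pass stays at distance at least $0.22\,|x_{\mathrm E}|$ from some robust portfolio, in the norm defined by $\Sigma$.

### 4.2. Dimension Four: General Shapes and Generators

**Assumption 2.** There is a closed ball $U$, centered at a point $p\ne0$, on which $\varphi$ has finite condition number.

This holds for ellipsoids. It also holds for all $\ell_p$ balls with exponent in $(1,\infty)$ when $g(s)=|s|^\theta$ and $\theta>1$. Indeed, near a point with no zero coordinate, $\varphi$ then has a continuous positive definite Hessian.

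**Theorem 3.** *Let $n\ge4$ and $\chi\ge1$, and let Assumption 2 hold. There is $c=c(\varphi,U,\chi)>0$ with the following property. For every $K\ge1$ there are a vector $a_0$ and a polytope $\mathcal X\ni0$, of dimension at most four and with $O(K)$ vertices, on which any $K$ passes have error at least $c/K$. Each pass may use its own generator, provided its condition number on $U$ is at most $\chi$.*

Taking $\chi$ to be the condition number of $\varphi$ on $U$ covers the algorithm of Hao and Zhang with arbitrary restarts. Proposition 1 gives the matching upper bound.

*Proof.* Let $\mu,L$ be the constants of $\varphi$ on $U$, and let $G=\max_U|\nabla\varphi|$. Take a three-dimensional subspace $H$ containing $p$. Since $\langle\nabla\varphi(p),p\rangle>0$, the projection of $\nabla\varphi(p)$ onto $H$ is $\vartheta e_0$ for some $\vartheta>0$ and some unit vector $e_0$. Complete $e_0$ to an orthonormal basis $e_0,e_1,e_2$ of $H$, and put
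$$\beta=\frac1{8\chi},\qquad W=\{\beta e_0\pm e_1,\ \beta e_0\pm e_2\},\qquad A=\frac{3\chi}{\vartheta}.$$

Let $U'\subset U$ be a ball about $p$ whose radius $\rho$ satisfies $L\rho\le\beta\vartheta/2$. Then $\langle\nabla\varphi(x),w\rangle\ge0$ for $x\in U'$ and $w\in W$.

For $x,x'\in U'$, write $\Delta=x'-x$ and $\Delta_0=\langle e_0,\Delta\rangle$, and let $\Delta_\perp$ be the component of $\Delta$ orthogonal to $H$. The mean value theorem gives

$$
\vartheta|\Delta_0|\le|\varphi(x')-\varphi(x)|+G|\Delta_\perp|+\frac{\vartheta}{16\chi}|\Delta|.\tag{4}
$$

Below, $b>0$ is a sufficiently small constant that depends only on $\varphi,U,\chi$.

**Step One: a rough robust path.** Take $N,J,t_j,Y_j$ as in Lemma 3. By the implicit function theorem, there are points
$$p_j=p+s_je_0+b(Y_{j,1}e_1+Y_{j,2}e_2)\qquad(j\in J)$$
within $\rho/2$ of $p$ such that $\varphi(p_j)=\varphi(p)+b^{3/2}t_j$. For $i<j$, put
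$$h_{ij}=b^{3/2}(t_j-t_i),\qquad y_{ij}=b\|Y_i-Y_j\|_\infty.$$
Lemma 3 gives

$$
|p_j-p_i|\ge y_{ij}\ge\max\Big\{\frac b{\sqrt N},\ \frac{h_{ij}}{64\sqrt b}\Big\},\qquad y_{ij}^2\le16\sqrt b\,h_{ij}.\tag{5}
$$

By (4) and (5),
$$|p_j-p_i|\le\tfrac{16}{15}\big(h_{ij}/\vartheta+\sqrt2\,y_{ij}\big)\le2y_{ij}.$$
Both divergences between $p_i$ and $p_j$ are therefore at most $2Ly_{ij}^2\le h_{ij}/2$. It follows that

$$
\begin{aligned}
\langle\nabla\varphi(p_i),p_j-p_i\rangle&=h_{ij}-D_\varphi(p_j,p_i)\ge h_{ij}/2,\\
\langle\nabla\varphi(p_j),p_j-p_i\rangle&=h_{ij}+D_\varphi(p_i,p_j)\le3h_{ij}/2.
\end{aligned}
$$

So (1) holds with $m=b^{3/2}/(2N)$ and $M=3m$. Apply Theorem 1 in the form (c), with $\delta\le\beta$ to be chosen last. Here $\omega_j=4^{-j}$.

**Step Two: passes are Lipschitz in $\varphi$.** Let $x\ne x'$ be iterates of one pass that lie in $U'$, with $x$ the earlier. Let $\psi$ be the generator of the pass, and let $\nu$ be the unit vector along $\nabla\psi(x')-\nabla\psi(x)$.

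The condition number gives $\langle\nu,\Delta\rangle\ge|\Delta|/\chi$. Property (b) gives $|\langle\nu,e_l\rangle|\le\beta+\delta\le2\beta$ for $l=1,2$. Hence
$$|\Delta|/\chi\le|\Delta_0|+|\Delta_\perp|+4\beta|\Delta|,$$
that is, $|\Delta|\le2\chi(|\Delta_0|+|\Delta_\perp|)$. Since $\mathcal X$ lies within $\delta$ of $H$, we have $|\Delta_\perp|\le2\delta$. Inserting (4) yields

$$
|x'-x|\le A\,|\varphi(x')-\varphi(x)|+O(\delta),\tag{6}
$$

where the implied constant depends only on $\varphi,U,\chi$.

**Step Three: counting.** Call two points $q,q'$ within $3\rho/4$ of $p$ *$\sigma$-apart* if
$$|q-q'|\ge A|\varphi(q)-\varphi(q')|+\sigma.$$
Let $0<\sigma\le\rho/4$ and $\varepsilon=\sigma/(3(1+AG))$. If one pass came within $\varepsilon$ of two $\sigma$-apart points, then (6) would give
$$\sigma\le2(1+AG)\varepsilon+O(\delta)=\tfrac23\sigma+O(\delta).$$
So, once $\delta$ is small relative to $\sigma$, *no pass comes within $\varepsilon$ of two $\sigma$-apart points*.

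By (5), $Ah_{ij}\le y_{ij}/2$. For small $\delta$, the robust solutions $x(\omega_j)$ are thus pairwise $\sigma$-apart with $\sigma=b/(3\sqrt N)$. Let $N$ be the least power of $4$ above $2K$, so that $|J|>K$ and $N\le8K$. Some $x(\omega_j)$ is then farther than $\varepsilon$ from every iterate of the $K$ passes.

The function $D_\varphi(x,\cdot)$ is nondecreasing along rays from $x$, and the $\varepsilon$-ball about $x(\omega_j)$ lies in $U$. Hence $D_\varphi(x(\omega_j),q)\ge\mu\varepsilon^2/2$ for every iterate $q$. Since $\varphi(x_{\mathrm E})\le\max_U\varphi$ and $\varepsilon^2$ has order $1/K$, the theorem follows. ∎

*Remark.* In Theorems 2 and 3, the minimizer of $\varphi$ over the affine hull of $\mathcal X$ lies in $\mathcal X$. By Corollary 1 of Hao and Zhang, their central path then equals the robust path. All of the error comes from replacing the central path by proximal iterations.

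### 4.3. Dimensions Two and Three

**Theorem 4.** *Consider ellipsoidal instances.*

- *(i) Over $\dim\mathcal X\le2$, and also over $\dim\mathcal X\le3$, the optimal worst-case error of $K$ passes is $\Theta(K^{-2})$.*
- *(ii) The optimal worst-case error of $K$ points is $\Theta(K^{-2})$ over $\dim\mathcal X\le2$, and $\Theta(K^{-4/3})$ over $\dim\mathcal X\le3$.*

The lower bound in (i) comes from a triangle.

**Example 1.** Let $\mathcal X=\operatorname{conv}\{(-1,-1),(0,-2),(-1,-2)\}$ and $a_0=(0,1)$. For $t=1/\omega\in[0,2]$ we have $x(\omega)=(t/2-1,\,-t/2-1)$, and $x_{\mathrm E}=(0,-2)$. Every pass keeps its first coordinate fixed. So $K$ passes miss some robust solution by $1/(2K)$, and their error is at least $1/(16K^2)$.

*Proof of the upper bound in (i).* Take $\varphi=\frac12|\cdot|^2$. Move the origin to the nearest point of the affine hull of $\mathcal X$, and project $a_0$ onto the resulting subspace. This changes neither the path nor the passes, and it does not increase $|x_{\mathrm E}|$. If $a_0$ becomes zero, the path is a single point. Otherwise, after scaling, we may assume that $\mathcal X\subset\mathbb R^3$, that $a_0=(0,0,1)$, and that $\mathcal P$ lies in the unit ball.

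Fix $0<\varepsilon\le1$. We find $O(1/\varepsilon)$ passes that come within $8\varepsilon$ of every point of $\mathcal P$, which proves the bound.

The map $t\mapsto\Pi_{\mathcal X}(-ta_0)$ is $1$-Lipschitz, so $O(1/\varepsilon)$ starting points cover its part with $t\le2$. One more starting point covers $x_{\mathrm E}$.

Write points as $(y,z)\in\mathbb R^2\times\mathbb R$, and let $f(y)=\min\{z:(y,z)\in\mathcal X\}$. This is a closed convex function with compact domain. It is minimized at the horizontal part $y_{\mathrm E}$ of $x_{\mathrm E}$.

Let $x=(y,z)=\Pi_{\mathcal X}(-ta_0)$ with $t>2$. Then $(-y,-t-z)$ is normal to $\mathcal X$ at $x$, and $t+z>1$. Therefore

$$
z=f(y),\qquad-\frac y{t+z}\in\partial f(y),\qquad\Big|\frac y{t+z}\Big|\le1.\tag{7}
$$

Assume $x\neq x_{\mathrm E}$. Then $x$ is not a nominal optimum, so $f(y)>f(y_{\mathrm E})$. Also $y$ lies in the compact convex set
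$$\Omega=\{y'\in\operatorname{dom}f:|y'-y_{\mathrm E}|\le2\},$$
whose boundary has length at most $4\pi$.

**Step One: planar orbits lift to passes.** Choose $0<\tau\le\varepsilon$ with $\tau(\sup_\Omega f-\min f)\le\varepsilon^2$, and let $T$ be the proximal map of $\tau f$. For $u\in\operatorname{dom}f$, the vector $(u-Tu,-\tau)$ is normal to the epigraph of $f$ at $(Tu,f(Tu))$. Hence
$$(Tu,f(Tu))=\Pi_{\mathcal X}\big((u,f(u))-t'a_0\big),\qquad t'=\tau+f(u)-f(Tu)\ge\tau.$$
Every orbit of $T$ in $\operatorname{dom}f$ thus lifts to a pass. We use the orbits that start from an $\varepsilon$-net of the boundary of $\Omega$ with $O(1/\varepsilon)$ points.

**Step Two: some orbit comes close to $y$.** Put $y^0=y$. While $y^k$ is interior to $\Omega$, choose $\xi_k\in\partial f(y^k)$ and put $y^{k+1}=y^k+\tau\xi_k$. Then $Ty^{k+1}=y^k$ and $f(y^{k+1})\ge f(y^k)$. Moreover,
$$|y^{k+1}-y_{\mathrm E}|^2\ge|y^k-y_{\mathrm E}|^2+2\tau\big(f(y)-f(y_{\mathrm E})\big).$$
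So there is a first $k$ at which $y^k$ is on the boundary of $\Omega$ or $y^{k+1}\notin\Omega$.

In the latter case, some point $y'=y^k+\tau'\xi_k$ with $0<\tau'\le\tau$ is on the boundary, and
$$|y'-y^k|^2=\tau'\langle\xi_k,y'-y^k\rangle\le\tau\big(f(y')-f(y^k)\big)\le\varepsilon^2.$$
In both cases $y^k$ is within $2\varepsilon$ of a net point $u$. Since $T$ is nonexpansive and $T^ky^k=y$, we get $|T^ku-y|\le2\varepsilon$.

**Step Three: the height catches up.** Run $l=\lceil\varepsilon/\tau\rceil$ further steps, so that $\varepsilon\le l\tau\le2\varepsilon$, and put $v=T^{k+l}u$. Each step satisfies the standard inequality (Güler 1991)
$$2\tau\big(f(Tu')-f(y)\big)\le|u'-y|^2-|Tu'-y|^2.$$
Summing, and using that $f$ is nonincreasing along the orbit, gives
$$2l\tau\big(f(v)-f(y)\big)+|v-y|^2\le4\varepsilon^2.$$
By (7), $f(v)-f(y)\ge-|v-y|$. Hence $|v-y|^2-4\varepsilon|v-y|\le4\varepsilon^2$, so $|v-y|\le5\varepsilon$. It also follows that $-5\varepsilon\le f(v)-f(y)\le2\varepsilon$. The iterate $(v,f(v))$ is therefore within $8\varepsilon$ of $x$. ∎

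Part (ii) is proved in Appendix B.

*Remark.* In dimension three, a one-parameter family of passes sweeps the lower boundary of $\mathcal X$. In dimension four that boundary has one more direction, which leaves room for the curve of Lemma 3.

### 4.4. A Restricted Range of Penalty Weights

The weights $\omega_j=4^{-j}$ in Theorem 3 span an exponentially wide range. The next result quantifies the role of this range.

**Theorem 5.** *Let $\Lambda\ge1$ and $d\ge4$. In the definition of the error, replace $\mathcal P$ by $\{x(\omega):e^{-\Lambda}\le\omega\le1\}$. Over ellipsoidal instances with $\dim\mathcal X\le d$, the optimal worst-case errors of $K$ passes and of $K$ points are both*
$$\Theta\big(\min\{1/K,\ \Lambda/K^2\}\big),$$
*with absolute implied constants.*

The proof is in Appendix C. An exponentially wide range is thus necessary for the rate $1/K$. But for no range do passes beat points by more than a constant factor in the worst case.

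## 5. Conclusion

For ellipsoidal uncertainty, the worst-case value of restarting is now known up to constants in every dimension $d\ge2$, and with its leading constant when the dimension is unrestricted. Three questions remain.

- *Other shapes in dimension three.* Theorem 4 uses the nonexpansiveness of the Euclidean proximal map. We do not know the rate for other generators.
- *Objective values.* Our bounds concern solution space, as do the error bounds of Hao and Zhang. The hard polytopes are thin in the direction of $a_0$, and we claim no lower bound on objective values.
- *Typical instances.* Our instances are designed for a given $K$. They do not conflict with the small errors that Hao and Zhang observe on market data. It would be useful to find a checkable condition on $\Sigma$, weaker than monotonicity, under which few passes suffice.

## References

Bolte J, Pauwels E (2022) Curiosities and counterexamples in smooth convex optimization. *Math. Programming* 195:553–603.

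Chen G, Teboulle M (1993) Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3:538–543.

Gärtner B, Jaggi M, Maria C (2012) An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.* 3:168–195.

Giesen J, Mueller JK, Laue S, Swiercy S (2012) Approximating concavely parameterized optimization problems. *NeurIPS* 25:2105–2113.

González-Sanz A, Nutz M, Riveros Valdevenito A (2025) Monotonicity in quadratically regularized linear programs. arXiv:2408.07871.

Güler O (1991) On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.* 29:403–419.

Halpern B (1967) Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* 73:957–961.

Hao H, Zhang P (2025) Robust paths: Geometry and computation. arXiv:2508.20039.

Hilbert D (1891) Über die stetige Abbildung einer Linie auf ein Flächenstück. *Math. Ann.* 38:459–460.

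Kolmogorov AN (1940) Wienersche Spiralen und einige andere interessante Kurven im Hilbertschen Raum. *Dokl. Akad. Nauk SSSR* 26:115–118.

Manselli P, Pucci C (1991) Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38:211–227.

Ndiaye E, Le T, Fercoq O, Salmon J, Takeuchi I (2019) Safe grid search with optimal complexity. *ICML*.

Osgood WF (1903) A Jordan curve of positive area. *Trans. Amer. Math. Soc.* 4:107–112.

Paik S, Zhou K, Telgarsky M, Tibshirani RJ (2025) Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.

Suggala A, Prasad A, Ravikumar P (2018) Connecting optimization and regularization paths. *NeurIPS* 31.

Torralba D (1996) *Convergence épigraphique et changements d'échelle en analyse variationnelle et optimisation.* PhD thesis, Université Montpellier II.

Wu J, Bartlett PL, Telgarsky M, Yu B (2025) Benefits of early stopping in gradient descent for overparameterized logistic regression. *ICML*; arXiv:2502.13283.

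## Appendix A. Proof of Lemma 3

Write $N=4^k$, and list the cells $Z_0,\dots,Z_{N-1}$ of $\{0,\dots,2^k-1\}^2$ in Hilbert's order. We use its two standard properties. Consecutive cells share a side. Each dyadic block of side $2^l$ is visited in $4^l$ consecutive steps. Put $Y_j=2^{-k}Z_j$. Distinct points $Y_j$ are at distance at least $N^{-1/2}$ in the maximum norm.

Given $i\ne j$, let $l$ be least with $4^l\ge|i-j|$. The two cells lie in the same block of side $2^l$ or in adjacent ones. Hence $\|Z_i-Z_j\|_\infty\le2^{l+1}\le4\sqrt{|i-j|}$, which is the upper bound.

For each $0\le l<k$, delete the outer $n_l=\lfloor4^l2^{-k}/16\rfloor$ layers of every block of side $2^l$. This removes at most a fraction $4n_l/2^l\le2^{l-k}/4$ of the cells. These fractions sum to less than $1/4$. Let $J$ index the remaining cells.

For distinct $i,j\in J$, let $l$ be greatest with $4^l\le|i-j|$. The two cells lie in different blocks of side $2^l$, so
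$$\|Z_i-Z_j\|_\infty\ge n_l+1\ge4^l2^{-k}/16\ge2^{-k}|i-j|/64.$$
Multiplying by $2^{-k}$ gives the remaining lower bound. ∎

## Appendix B. Proof of Theorem 4(ii)

For the upper bounds, normalize as in the proof of part (i).

*Dimension two.* Work in the plane, and let $\mathbb B$ be the unit disk. Each point of $\mathcal P$ lies on the line $\mathbb Ra_0$ or on the boundary of the convex set $\mathcal X\cap\mathbb B$. So $O(1/\varepsilon)$ points of $\mathcal P$ cover it within $\varepsilon$. Example 1 gives the matching lower bound.

*Dimension three, upper bound.* It suffices to cover the points with $t>2$. Let $y,y'$ be the horizontal parts of two of them, with $f(y')\le f(y)$. By (7), $|f(y)-f(y')|\le|y-y'|$ and $\langle y,y'-y\rangle\ge0$. The latter gives
$$|y-y'|^2\le|y'|^2-|y|^2\le2(|y'|-|y|).$$
Cut the unit disk into $O(1/\varepsilon)$ concentric annuli of width $\varepsilon$. Within each annulus, these horizontal parts form a set of diameter at most $\sqrt{2\varepsilon}$. The $\varepsilon$-neighborhood of this set has area $O(\varepsilon^{3/2})$, so the set has an $\varepsilon$-net of size $O(\varepsilon^{-1/2})$. In total, $O(\varepsilon^{-3/2})$ points cover $\mathcal P$ within $2\varepsilon$, which gives error $O(K^{-4/3})$.

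*Dimension three, lower bound.* Let $k$ be the least even integer with $k^3>2K$. For integers $0\le l<k^2/2$ and $0\le i<k$, put
$$t=\frac{2lk+i}{k^3},\qquad Y=\frac i{k^2},\qquad p=\sqrt{1+t}\,\big(\cos(Y/2),\ \sin(Y/2)\big).$$
Any two of these $k^3/2$ points satisfy
$$|Y-Y'|^2\le|t-t'|,\qquad\max\{|Y-Y'|,|t-t'|\}\ge k^{-2},$$
as one checks separately for equal and for different $l$. Consequently,
$$\frac1{9k^4}\le|p-p'|^2\le\frac{|t-t'|^2}4+\frac{|Y-Y'|^2}2\le\frac34|t-t'|.$$
For $t<t'$, it follows that $\langle p,p'-p\rangle=\frac12(t'-t-|p'-p|^2)>0$.

Order the points by $t$ and apply Theorem 1 with $H=\mathbb R^2\subset\mathbb R^3$ and $W=\varnothing$. For small $\delta$, any $K$ points miss some robust solution by at least $1/(7k^2)$, while $|x_{\mathrm E}|\le2$. The error is therefore $\Omega(K^{-4/3})$. ∎

## Appendix C. Proof of Theorem 5

*Upper bound for points.* Let $x=x(\omega)$ and $x'=x(\omega')$ with $\omega>\omega'$. Firm nonexpansiveness of $\Pi_{\mathcal X}$ and optimality of $x$ give
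$$|x-x'|^2\le\Big(\frac1{\omega'}-\frac1\omega\Big)\langle a_0,x-x'\rangle\le\Big(\frac\omega{\omega'}-1\Big)\big(\varphi(x')-\varphi(x)\big).$$
Sum the square roots over a fine partition and apply Cauchy–Schwarz. The restricted path then has length at most $\sqrt{\Lambda\varphi(x_{\mathrm E})}$. So $K$ points achieve error $\Lambda/(8K^2)$, and Proposition 1 gives $1/(4K)$.

*Lower bound for passes.* If $K<4$ or $\Lambda<4\ln4$, use Example 1 with $t\in[1,2]$. It gives error at least $1/(64K^2)$, which suffices.

Otherwise, let $N\ge4$ be the largest power of $4$ with $N\le\min\{K,\Lambda/\ln4\}$. Use the construction of Theorem 3 with $\varphi=\frac12|\cdot|^2$, $|p|=1$, $U$ of radius $1/2$, and $\chi=1$. Then $b$ is a small absolute constant, and every $\omega_j=4^{-j}$ lies in $[e^{-\Lambda},1]$. We again choose $\delta$ last.

At least $N/4$ indices $j$ have both $j$ and $j+1$ in $J$. For each of them, let $\Gamma_j$ be the arc of $\mathcal P$ from $x(\omega_j)$ to $x(\omega_{j+1})$. Along $\Gamma_j$, the function $\varphi$ rises from $\varphi(p_j)+O(\delta)$ to $\varphi(p_j)+b^{3/2}/N+O(\delta)$. By Lemma 1, $\Gamma_j$ lies within $\eta=3b^{3/4}/\sqrt N$ of $p_j$.

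The points $bY_j$ are distinct points of a grid with mesh $b/\sqrt N$. A greedy selection therefore keeps at least $c_0N$ of these indices with pairwise $y_{ij}\ge4\eta$, where $c_0>0$ is absolute. For selected $i<j$ and points $q\in\Gamma_i$, $q'\in\Gamma_j$, (5) gives
$$|q-q'|\ge y_{ij}/2,\qquad A|\varphi(q)-\varphi(q')|\le3Ah_{ij}\le y_{ij}/4.$$
So points on different selected arcs are $\eta$-apart.

On one selected arc, let $e$ be the unit vector from its initial point toward its final point, and put $F=\langle e,\cdot\rangle-A\varphi$. Between the two ends, $F$ increases by at least
$$\frac b{\sqrt N}-\frac{Ab^{3/2}}N-O(\delta)\ge\frac b{2\sqrt N}.$$
Put $l=\lceil K/(c_0N)\rceil$ and $\sigma=b/(2l\sqrt N)\le\eta$. Mark the first points of the arc at which $F$ exceeds its initial value by $0,\sigma,\dots,l\sigma$. If a marked point $q$ precedes a marked point $q'$, then $\varphi(q')\ge\varphi(q)$ and
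$$|q'-q|\ge\langle e,q'-q\rangle\ge A\big(\varphi(q')-\varphi(q)\big)+\sigma.$$

Altogether we have marked at least $c_0N(l+1)>K$ robust solutions that are pairwise $\sigma$-apart. By Step Three in the proof of Theorem 3, any $K$ passes have error $\Omega(\sigma^2)$. Since $N\le K$, we have $l=O(K/N)$. Hence
$$\sigma^2=\Omega(N/K^2)=\Omega\big(\min\{1/K,\ \Lambda/K^2\}\big).\qquad∎$$
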